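# Averaging Sparse Oblique Splits: Exact Effective Dimensions of Trees and Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Oblique forests usually combine only a few features in each split, while the regression function may involve many more. We determine what this restriction costs. Let the function be $\beta$-Hölder, $\beta\le1$, in $r$ linear combinations of $d$ features, and let each split use at most $s$ features. For almost every index matrix, the best honest tree converges at exactly the rate $n^{-2\beta/(2\beta+D)}$, where $D=\max\{r,\lceil rd/(r+s-1)\rceil\}$. Thus every single tree suffers from the curse of dimensionality. Averaging can remove this curse. In the white noise model we find the exact effective dimension of forests. It equals $r$ for all $d$ if and only if $s\ge r+2$. We also show that $M$ trees are worth at most a factor $M^{1-1/(r+s-1)}$ in sample size, and that this exponent is sharp. Finally, in high-dimensional regression with unknown indices, we construct a forest with pooled leaves whose rate exponent is free of $d$ as soon as $s\ge3$. For $s\ge r+2$ it attains the $r$-dimensional minimax rate up to logarithms.

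## 1 Introduction

Oblique trees split on linear combinations of features. Searching over dense combinations is expensive, so implementations limit the number $s$ of features per split. Forest-RC (Breiman, 2001) uses $s=3$, and the progressive tree of Chi (2025) uses $s=5$.

Chi (2025) argues that sparsity governs a trade-off between accuracy and computation, and proves convergence rates under an oblique Sufficient Impurity Decrease (SID) condition with sparsity $s_0\le s$. For smooth functions, this condition forces the gradient to have at most $s_0$ nonzero entries everywhere (Proposition 1). It therefore excludes even a linear function of $s+1$ features. The basic question about $s$ is left open: how accurate can sparse splits be when the signal is denser than the splits?

We answer this question for multi-index models with $r$ indices and $d$ active features. Put $T=d(s-1)$ and

$$
D=\max\Big\{r,\Big\lceil\frac{rd}{r+s-1}\Big\rceil\Big\},\qquad
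F=\max\Big\{r,\ d-\Big\lfloor\frac{T}{r+s}\Big\rfloor-\Big\lfloor\frac{T+1}{r+s}\Big\rfloor\Big\}.\tag{1}
$$

We prove that $D$ is the effective dimension of the best $s$-sparse tree (Theorem 1). In the white noise model, $F$ is that of the best $s$-sparse forest (Theorem 3). The table shows $(D,F)$ for $d=60$.

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|---|
| $r=1$ | (60, 60) | (30, 20) | (20, 1) | (15, 1) | (12, 1) |
| $r=3$ | (60, 60) | (45, 36) | (36, 20) | (30, 10) | (26, 3) |

A tree needs $s\ge d-r+1$ to reach dimension $r$. For a forest, $s\ge r+2$ is enough, however large $d$ is.

The reason can be seen for the index $x_1+\dots+x_d$ with $d$ odd. For any numbers $\theta_i$, the 3-sparse features

$$
x_1+\theta_1x_2,\qquad(1-\theta_1)x_2+x_3+\theta_2x_4,\qquad(1-\theta_2)x_4+x_5+\theta_3x_6,\qquad\dots
$$

add up to the index. A tree that cuts all of them finely has small bias, but its leaves are thin in about $d/2$ directions. Two trees with independent $\theta$ have only one thin direction in common, the index itself. Their leaves through a given point therefore use nearly disjoint data, and many such leaves together fill the whole level slab.

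This gain requires trees with more leaves than observations (Theorem 2). It can still be realized from an ordinary sample by pooling the leaves. Theorem 4 does so with unknown indices and with polynomially many irrelevant features.

Section 2 defines the estimators, Section 3 gives the exact rates, and Section 4 treats pooled forests. Proofs are in the Supplementary Material.

### 1.1 Related work

SID rates for axis-aligned trees are due to Chi et al. (2022) and Mazumder and Wang (2023), and Chi (2025) extends them to sparse oblique splits. Cattaneo et al. (2024) analyze greedy oblique trees on ridge expansions. These papers do not bound the error of the best tree with a given sparsity from below.

The closest work is O'Reilly (2024). She shows that oblique Mondrian trees and forests attain the $r$-dimensional rate when their split directions approach the index space, which in general requires dense splits. She also shows that axis-aligned Mondrian trees are suboptimal. Baptista et al. (2024) estimate such directions from data, and Tan et al. (2022) prove lower bounds for honest axis-aligned trees. These results concern the two ends, $s=d$ and $s=1$, where $D=F$.

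Averaging is known to improve rates by reducing bias for functions smoother than Lipschitz (Arlot and Genuer, 2014; Mourtada et al., 2020). Here it acts on the variance and changes the dimension in the rate.

We borrow several ideas. Pooled forests are the kernel forests of Geurts et al. (2006) and Scornet (2016). The least number of sparse vectors whose span contains a given subspace is the outer dimension of Paturi and Pudlák (2006), and $D$ is its generic value. Lemma 4 uses a Hall-type support condition familiar from coding theory (Dau et al., 2014). Lemma 6 adapts the overlap estimate for tubes of Córdoba (1977).

### 1.2 Notation

The integers $1\le r\le d$ and $s\ge1$ and the exponent $\beta\in(0,1]$ are fixed, and $b=r+s-1$. Positive constants $c,C$ may depend on these, on the constants in the conditions, on the noise variance and, except in Theorem 4, on the index matrix. They do not depend on $n$, $p$, $M$ or $\delta$. All risk bounds are stated for large $n$.

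We write $|\cdot|$ for Euclidean norm or volume, $\#$ for cardinality, $\|\cdot\|$ for operator norm, $\|\cdot\|_2$ for the $L^2$ norm under the law of $X$, and $\mathbb B$ for the unit ball. A vector is $s$-sparse if it has at most $s$ nonzero entries. Two symmetric convex sets are *equivalent* if each lies in $C$ times the other, with $C$ depending only on $d$.

## 2 Trees and forests with sparse oblique splits

### 2.1 Model and sparse trees

**Condition 1.** We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$, $d\le p\le n^{K_0}$ for a constant $K_0$, and $Y=m(X)+\varepsilon$. The error is centered, independent of $X$, and bounded by a constant. For an $r\times d$ matrix $A$ of rank $r$, the function $m$ belongs to

$$
\mathcal M(A)=\big\{x\mapsto g(Ax_{\mathcal J}):\ \#\mathcal J=d,\ \ |g|\le1,\ \ |g(u)-g(u')|\le|u-u'|^\beta\big\}.
$$

An *$s$-sparse cell* is the intersection of the cube with finitely many halfspaces whose normals are $s$-sparse. An *$s$-sparse tree* partitions the cube recursively by such halfspaces, and $t(x)$ denotes its leaf containing $x$. The tree is *honest* if it predicts leaf means computed from at most $n$ observations that are independent of the partition, and predicts zero on empty leaves.

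A convex set $t\subset[0,1]^d$ is *$\delta$-thin* if $At$ has diameter at most $\delta$. The largest volume of a thin sparse cell is measured by

$$
\nu(\delta)=\sup\big\{|\det W|^{-1}:\ W\in\mathbb R^{d\times d}\text{ has }s\text{-sparse rows},\ \|W^{-1}\|\le1,\ \|AW^{-1}\|\le\delta\big\}.\tag{2}
$$

This function is semialgebraic and satisfies $c\delta^d\le\nu(\delta)\le C\delta^r$ on $(0,1]$. By its Puiseux expansion at zero, $\nu(\delta)\asymp\delta^\kappa$ for a rational number $\kappa=\kappa_s(A)\in[r,d]$.

### 2.2 A tree on transferred directions

Consider a set $\mathcal J$ of $d$ features and an invertible $d\times d$ integer matrix $W$ with $s$-sparse rows and entries in $[-n,n]$. Partition the cube according to the integer parts of the coordinates of $Wx_{\mathcal J}$. This is an $s$-sparse tree. Let $N_W$ be its number of leaves.

Divide the sample into three equal parts. On the first, compute leaf means for every $(\mathcal J,W)$. On the second, select the pair that minimizes mean squared error plus $N_W/n$. On the third, recompute the leaf means. We call the result the *grid tree*. It is honest and does not use $A$, $r$ or $\beta$.

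### 2.3 Randomized grids

A *scheme* for $A$ divides $\{1,\dots,d\}$ into a set $I$ of pivots and a set $J$ of free coordinates. To each $j\in J$ it assigns

- a vector $u_j\in\ker A$ that agrees with the unit vector $e_j$ on $J$;
- a possibly empty list $V_j$ of vectors in $\ker A$ supported on $I$.

We require that the $h=\sum_j\#V_j$ listed vectors be linearly independent. We also require that each pivot lie in the support of $u_j$ or of a member of $V_j$ for at most $s-1$ values of $j$.

Draw independent $\theta_v$ uniformly from $[-1,1]$ and put

$$
\Phi x=x-\sum_{j\in J}x_j\Big(u_j+\sum_{v\in V_j}\theta_vv\Big).
$$

Then $\Phi x$ is supported on $I$, each of its coordinates is an $s$-sparse linear form, and $A\Phi=A$. The *randomized grid* cuts each $(\Phi x)_i$, $i\in I$, at spacing $\delta$, and each $x_j$, $j\in J$, at a small constant spacing $\ell$. The map $x\mapsto((\Phi x)_I,x_J)$ preserves volume. Hence every cell has volume $\delta^{\#I}\ell^{\#J}$ and diameter at most $C(\delta+\ell)$, and its image under $A$ has diameter at most $C\delta$.

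## 3 Analysis of sparse trees and forests

### 3.1 Convergence rates of single trees

The condition $\mathrm{SID}(\alpha_0,s_0)$ of Chi (2025) requires that, on every convex polytope in the cube, $s_0$-sparse splits can reduce the variance of $m$ to a fraction $\alpha_0<1$ of its value.

**Proposition 1.** *Let $X$ be uniform and let $m\in C^1$ satisfy $\mathrm{SID}(\alpha_0,s_0)$. Then $\nabla m(x)$ is $s_0$-sparse at every interior point $x$.*

The results below need no relation between $s$ and $d$.

**Theorem 1.** *Assume Condition 1.*

*(a) The grid tree satisfies $\mathbb E\|\widehat m-m\|_2^2\le Cn^{-2\beta/(2\beta+\kappa)}$ for all $m\in\mathcal M(A)$.*

*(b) Let $X$ be uniform and $\mathrm{Var}(\varepsilon)>0$. For each large $n$ there is an $m\in\mathcal M(A)$ at which every honest $s$-sparse tree has risk at least $cn^{-2\beta/(2\beta+\kappa)}$.*

*(c) For Lebesgue almost every $A$, $\kappa=D$.*

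Part (b) allows any depth, and it allows the partition to be chosen with full knowledge of $m$. The grid tree is an axis-aligned tree on $d$ derived features. So one short global list of directions, as in the RF+$\mathcal S^{(b)}$ architecture of Chi (2025), can achieve the same rate as the best choice of a new direction at every node.

Averaging cannot remove the curse while every leaf is required to contain an observation.

**Theorem 2.** *Let $X$ be uniform and $\varepsilon=0$. For each large $n$ there is an $m\in\mathcal M(A)$ with the following property. Every convex combination $\widehat m$ of $s$-sparse trees, each with at most $n$ leaves and with leaf values bounded in modulus by $\max_i|Y_i|$, satisfies $\|\widehat m-m\|_2^2\ge cn^{-2\beta/\kappa}$.*

Honesty is not assumed here. The bound applies to Forest-RC and to RF+$\mathcal S^{(b)}$ with $s$-sparse splits, for any number of trees and any amount of split optimization.

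### 3.2 Trade-offs between accuracy and ensemble size

To separate the effect of averaging from that of empty leaves, take $p=d$ and observe $dY=m\,dx+n^{-1/2}dB$ on $[0,1]^d$, where $B$ is a Brownian sheet. A tree predicts the leaf mean $Y(t(x))/|t(x)|$. For fixed partitions, this is the limit of honest regression with uniform features when the sample size and the noise variance grow in proportion.

A forest of $M$ trees has kernel

$$
K(x,y)=\frac1M\sum_{l=1}^M\frac{\mathbf 1\{y\in t_l(x)\}}{|t_l(x)|}.
$$

Write $Km(x)=\int K(x,y)m(y)\,dy$ and $v(x)=\int K(x,y)^2dy$. The risk of the forest on $Q=[1/4,3/4]^d$ is

$$
\int_Q\big\{(Km(x)-m(x))^2+v(x)/n\big\}\,dx.
$$

Let $\mathcal R(n,M)$ be the infimum, over all forests of $M$ $s$-sparse trees, of the maximal risk on $\mathcal M(A)$. Call a pair of integers $(k,h)$ *admissible* if

$$
0\le h\le k,\qquad k+h\le d-r,\qquad kb+h\le T.
$$

**Theorem 3.** *For almost every $A$ the following hold.*

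*(a) For every $M\ge1$,*

$$
\mathcal R(n,M)\ge(\log n)^{-C}\max\Big\{n^{-\frac{2\beta}{2\beta+F}},\ \big(nM^{1-1/b}\big)^{-\frac{2\beta}{2\beta+rd/b}}\Big\}.
$$

*(b) For every $M\ge1$ and every admissible $(k,h)$,*

$$
\mathcal R(n,M)\le C(\log n)^d\max\Big\{n^{-\frac{2\beta}{2\beta+d-k-h}},\ (nM)^{-\frac{2\beta}{2\beta+d-k}}\Big\}.
$$

*(c) Up to logarithmic factors, $\inf_M\mathcal R(n,M)=n^{-2\beta/(2\beta+F)}$.*

The proof of (a) uses one function $m$ for all forests, so it also covers partitions chosen with knowledge of $m$.

If $s\ge r+2$, then $T/(r+s)\ge d/2$, and (1) gives $F=r$. If $s\le r+1$, then

$$
F\ge\frac{d(r+2-s)-1}{r+s},
$$

which grows linearly in $d$. The threshold $s=r+2$ is therefore exact.

The second term in (a) gives the rate at which trees can replace observations. The bounds (a) and (b) agree up to logarithms whenever $kb+h=T$ and $M=\lceil n^{h/(2\beta+d-k-h)}\rceil$. For $r=1$ and $s=3$, reaching the one-dimensional rate requires $n^{(d-3)/(4\beta+2)}$ trees up to logarithms, and $n^{(d-1)/(4\beta+2)}$ trees suffice. The curse of dimensionality moves from the sample size to the size of the ensemble.

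## 4 Pooling the leaves of sparse oblique trees

We return to Condition 1, with $A$, $\mathcal J$ and $g$ unknown and with loss on the whole cube.

**Condition 2.** Every $d$-dimensional marginal of $X$ has a density between two positive constants.

A *pooled forest* predicts

$$
\widehat m(x)=\frac{\sum_{l=1}^M\sum_iY_i\mathbf 1\{X_i\in t_l(x)\}}{\sum_{l=1}^M\sum_i\mathbf 1\{X_i\in t_l(x)\}},\qquad 0/0=0.\tag{3}
$$

Empty leaves contribute nothing to (3). Let $s\ge3$, and put $\gamma=\lceil r/(s-2)\rceil$ and $\delta=n^{-1/(2\beta\gamma+r)}$. The estimator has three steps.

1. **Pilot.** On half of the sample, minimize squared error over a sup-norm net of $\bigcup_{\|A\|\le1}\mathcal M(A)$ of radius $n^{-\beta/(2\beta+r)}$. Use a smallest net among those consisting of members of this class whose index matrices have no vanishing $r\times r$ minor. Write the result as $\widetilde m(x)=\widetilde g(\widetilde Ax_{\widetilde{\mathcal J}})$. The trees use only the features in $\widetilde{\mathcal J}$.

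2. **Trees.** Draw $M$ independent trees as follows. Let $\psi(u)=\log\{u/(1-u)\}$ and draw $\omega$ uniformly from $\{0,1\}^d$. Cut coordinate $j$ at the points $\psi^{-1}(i+\omega_j/2)$, for integers $|i|\le\lceil\log n\rceil+1$. Write each resulting box that avoids the boundary of the cube as $x_0+\Sigma[0,1]^d$, with $\Sigma$ diagonal. In these rescaled coordinates, subdivide the box by the randomized grid of the scheme that Lemma 5 provides for $\widetilde A\Sigma$.

3. **Pooling.** Evaluate (3) on the other half of the sample.

**Theorem 4.** *Assume Conditions 1 and 2, and let $s\ge3$ and $M\ge n^{4d+1}$. Uniformly over all $\|A\|\le1$ and $m\in\mathcal M(A)$,*

$$
\mathbb E\|\widehat m-m\|_2^2\le C(\log n)^{2d}\,n^{-2\beta/(2\beta\gamma+r)}.
$$

With three features per split, the exponent is $2\beta/\{r(2\beta+1)\}$ for every $d$. By Theorems 1 and 2, the exponents of single honest trees and of forests with nonempty leaves tend to zero as $d$ grows. For $s\ge r+2$ we have $\gamma=1$, and the bound is the minimax rate of $r$-variate regression (Stone, 1982) up to logarithms. In particular, Breiman's choice $s=3$ suffices for every single-index model.

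## 5 Discussion

The sparsity of a split limits trees and forests in different ways. A tree must span the index space with sparse directions and pays for each direction that it uses. A forest pays only for the directions that it cannot randomize.

The results have four limits. First, the upper bounds use global searches, and we do not know whether greedy splitting attains them. Second, constants, logarithmic powers and ensemble sizes depend on $d$; Theorem 3 shows that the last dependence is unavoidable in its setting. Third, the necessity of $s\ge r+2$ is proved for the forests of Section 3.2, and we do not claim that Theorem 4 is sharp for $s<r+2$. Fourth, links with smoothness above one are not covered.

## References

Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

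Baptista, R., O'Reilly, E. and Xie, Y. (2024). TrIM: Transformed iterative Mondrian forests for gradient-based dimension reduction and high-dimensional regression. arXiv:2407.09964.

Breiman, L. (2001). Random forests. *Mach. Learn.* 45.

Cattaneo, M. D., Chandak, R. and Klusowski, J. M. (2024). Convergence rates of oblique regression trees for flexible function libraries. *Ann. Statist.* 52.

Chi, C.-M. (2025). Optimizing high-dimensional oblique splits. arXiv:2503.14381.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50.

Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99.

Dau, S. H., Song, W. and Yuen, C. (2014). On the existence of MDS codes over small fields with constrained generator matrices. *IEEE ISIT*.

Geurts, P., Ernst, D. and Wehenkel, L. (2006). Extremely randomized trees. *Mach. Learn.* 63.

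Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

Mourtada, J., Gaïffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48.

O'Reilly, E. (2024). Statistical advantages of oblique randomized decision trees and forests. arXiv:2407.02458.

Paturi, R. and Pudlák, P. (2006). Circuit lower bounds and linear codes. *J. Math. Sci.* 134.

Scornet, E. (2016). Random forests and kernel methods. *IEEE Trans. Inform. Theory* 62.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*.

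Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

# Supplementary Material

Section A proves the theorems and Section B the proposition. The lemmas are stated and proved in Section C, independently of the theorems. We use five standard facts.

**(S1)** For bounded responses and a fixed partition into $N$ cells, the risk of the leaf means exceeds that of the best piecewise constant function by at most $CN/n$ (Györfi et al., 2002, Chapter 4).

**(S2)** Let $f_1,\dots,f_N$ be uniformly bounded functions with penalties $\tau_j\ge0$, and let $\hat\jmath$ minimize empirical squared error plus penalty. Then

$$
\mathbb E\{\|f_{\hat\jmath}-m\|_2^2+\tau_{\hat\jmath}\}\le C\min_j\{\|f_j-m\|_2^2+\tau_j\}+C\log(2N)/n.
$$

This follows from Bernstein's inequality and a union bound, because $(Y-f_j(X))^2-(Y-m(X))^2$ is bounded and its variance is at most $C$ times its mean $\|f_j-m\|_2^2$.

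**(S3)** Consider a semialgebraic family of subsets of a fixed ball, each of dimension at most $e$. Every member has an $\eta$-net of size at most $C\eta^{-e}$ for $\eta\le1$, with one constant for the whole family (Yomdin and Comte, 2004, Chapter 5).

**(S4)** If $\varphi''\ge\Lambda>0$ on an interval, the integral of $\cos\varphi$ over it has modulus at most $C\Lambda^{-1/2}$ (van der Corput; Stein, 1993, Chapter VIII).

**(S5)** For centered i.i.d. $Z_i$ and $1\le q\le2$, $\mathbb E|n^{-1}\sum_iZ_i|^q\le2n^{1-q}\mathbb E|Z_1|^q$ (von Bahr and Esseen, 1965).

Let $\mathcal G_k$ be the set of orthogonal complements of $d-k$ linearly independent $s$-sparse vectors in $\mathbb R^d$. Unit $s$-sparse vectors form a set of dimension at most $s-1$. So by (S3), uniformly over invertible matrices $H$,

$$
\text{the orthogonal projectors onto }HL,\ L\in\mathcal G_k,\text{ have an }\eta\text{-net of size at most }C\eta^{-(d-k)(s-1)}.\tag{4}
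$$

A *sparse ellipsoid* is a centered ellipsoid with orthonormal axes $o_1,\dots,o_d$, listed by nonincreasing length, such that $L_k=\mathrm{span}(o_1,\dots,o_k)\in\mathcal G_k$ for every $k$. Throughout, $\epsilon=1/100$.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

**(a)** Put $\delta=n^{-1/(2\beta+\kappa)}$, and choose $W$ feasible in (2) with $|\det W|\le C\delta^{-\kappa}$. All its singular values are at least one, so $\|W\|\le|\det W|=o(n)$.

Round $dW$ entrywise to the nearest integer matrix $W'$. This preserves sparsity, and $W'=(\mathrm{Id}+E)\,dW$ with $\|E\|\le1/2$. Thus $W'$ is a candidate, and

$$
\|W'^{-1}\|\le2,\qquad\|AW'^{-1}\|\le2\delta,\qquad|\det W'|\le C\delta^{-\kappa}.
$$

Its grid cells in $\mathbb R^d$ have bounded diameter and volume $1/|\det W'|$, so $N_{W'}\le C\delta^{-\kappa}$. With the true set $\mathcal J$, the function $m$ varies by at most $C\delta^\beta$ on each cell.

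There are at most $n^C$ candidates. By (S1) and (S2), the selected first-stage fit has expected error plus penalty at most

$$
C\{\delta^{2\beta}+\delta^{-\kappa}/n+(\log n)/n\}\le C\delta^{2\beta}.
$$

That fit is constant on the selected cells. A second use of (S1) therefore gives the same bound for the refit.

**(b)** Take $m=m_\delta$ and its amplitude $a=c\delta^\beta$ from Lemma 2, and condition on the partition. By (6), there is $C_1$ such that the mean of $m$ on any leaf with $|t|>C_1\delta^\kappa$ has modulus at most $2\epsilon a$. On such a leaf, every constant has integrated squared error at least $\int_tm^2-4\epsilon^2a^2|t|$.

Let $\sigma^2=\mathrm{Var}(\varepsilon)$. Choose $\delta=c'n^{-1/(2\beta+\kappa)}$ with $c'$ so small that $\sigma^2\ge a^2(1+C_1n\delta^\kappa)$. Consider a leaf with $|t|\le C_1\delta^\kappa$ that holds $N_t$ observations. If $N_t=0$, the squared error at $x\in t$ is $m(x)^2$. Given $N_t\ge1$, its expectation is at least

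$$
\sigma^2\,\mathbb E(N_t^{-1}\mid N_t\ge1)\ge\frac{\sigma^2}{1+n|t|}\ge a^2\ge m(x)^2.
$$

Summing over leaves, the risk is at least $\int m^2-4\epsilon^2a^2\ge a^2/4$.

**(c)** The pair $(d-D,0)$ is admissible, so Lemma 4 gives a scheme with $D$ pivots for almost every $A$. Fix any $\theta$. For large $C$, the matrix whose rows are the forms $C(\Phi x)_i/\delta$, $i\in I$, and $Cx_j$, $j\in J$, is feasible in (2). Hence $\kappa\le D$.

For the converse, let $k=d-D+1$, and let $P_L$ be the orthogonal projector onto $L$. We claim that $\inf_{L\in\mathcal G_k}\|AP_L\|>0$ for almost every $A$. If $D=r$, this holds because $L$ meets the row space of $A$ nontrivially.

Otherwise $k>T/b$, which means $rk>(d-k)(s-1)$. Draw $A$ uniformly from a ball of arbitrary radius. For fixed $L$ we have $\mathbb P(\|AP_L\|\le\eta)\le C\eta^{rk}$. By (4),

$$
\mathbb P\Big(\inf_{L\in\mathcal G_k}\|AP_L\|<\eta\Big)\le C\eta^{rk-(d-k)(s-1)}\longrightarrow0\qquad(\eta\to0).
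$$

This proves the claim.

If $W$ is feasible in (2), then $W^{-1}\mathbb B$ is equivalent to a sparse ellipsoid by Lemma 1(b). Its semi-axes satisfy $\rho_1\le C$ and $\rho_k\|AP_{L_k}\|\le C\delta$. So the last $D$ semi-axes are at most $C\delta$, and $\nu(\delta)\le C\delta^D$. ∎

### A.2 Proof of Theorem 2

Take $m=m_\delta$ with $\delta=c'n^{-1/\kappa}$. Each tree $f$ has $|f|\le a$. For small $c'$, (6) gives

$$
\int mf\le a^2(\epsilon+Cn\delta^\kappa)\le2\epsilon a^2.
$$

The same bound holds for $\widehat m$. Therefore

$$
a\|m-\widehat m\|_2\ge\int m(m-\widehat m)\ge a^2(1/3-2\epsilon).\qquad∎
$$

### A.3 Proof of Theorem 3

**(a)** Take $m=m_\delta$ with $\delta\ge1/n$ small, to be chosen below.

*Step 1: small bias forces thin leaves.* Write $\langle\cdot\rangle$ for the average over $Q$. If $\langle(Km-m)^2\rangle>\epsilon^2a^2$, the risk is at least $c\delta^{2\beta}$. Assume the opposite.

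Let $f(x)$ be the fraction of trees whose leaf at $x$ is $\delta$-thin. Lemma 2 gives $|Km|\le a(f+\epsilon)$, and hence

$$
1/3\le\langle m^2\rangle/a^2\le\langle|m|\rangle/a\le\langle f\rangle+2\epsilon.
$$

By Lemma 1(c), for a small constant $c$, each tree satisfies $|S_x|\ge c|t(x)|$ outside a set of volume at most $|Q|/10$. Call a tree *good at $x$* if this inequality holds and $t(x)$ is $\delta$-thin. The fraction of good trees has average at least $1/5$ over $Q$. It is therefore at least $1/10$ on a set of volume at least $|Q|/10$. Fix $x$ in that set.

*Step 2: reduction to one shape.* By Lemma 1, each good tree supplies a sparse ellipsoid $\mathcal E\subset S_x$ with $|\mathcal E|\ge c|t(x)|$. Its semi-axes satisfy $\rho_i\le\sqrt d$ and $\rho_i|Ao_i|\le\delta$.

Let $\lambda_i$ be the least power of two that is at least $\max(1,\rho_i/\delta)$. Then $\lambda_1\le C/\delta$ and $\lambda_i|Ao_i|\le2+\|A\|$. Some sequence $\lambda$ is shared by a fraction $c(\log n)^{-d}$ of the trees. Keep only those trees.

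Suppose that a set $U$ contains a fraction $\mu$ of the volume of each retained ellipsoid. Then $\int_UK(x,x+z)\,dz\ge c\mu(\log n)^{-d}$, and the Cauchy–Schwarz inequality gives

$$
v(x)\ge(\log n)^{-C}\mu^2/|U|.\tag{5}
$$

*Step 3: the bound involving $M$.* Let $U$ be the union of the retained ellipsoids, so that $\mu=1$, and put $\Pi=\prod_i\lambda_i$. Counting trees gives $|U|\le CM\delta^d\Pi$. Since $U\subset\delta\Omega_\lambda$, Lemma 3 gives

$$
|U|\le(\log n)^C\delta^d\lambda_1^T\Pi^{1-b}\le(\log n)^C\delta^{d-T}\Pi^{1-b}.
$$

Take the geometric mean of these two bounds with weights $1-1/b$ and $1/b$. The factor $\Pi$ cancels, and $d-T/b=rd/b$. Thus

$$
v(x)\ge(\log n)^{-C}\delta^{-rd/b}M^{-(1-1/b)}.
$$

Also $U\subset\{|z|\le\sqrt d,\ |Az|\le\delta\}$, so $v(x)\ge(\log n)^{-C}\delta^{-r}$.

*Step 4: the bound free of $M$.* Put

$$
k_0=\Big\lfloor\frac T{b+1}\Big\rfloor<d,\qquad G=k_0+\Big\lfloor\frac{T+1}{b+1}\Big\rfloor\in\{2k_0,2k_0+1\}.
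$$

For $k>k_0$,

$$
T-k(b-1)\le2k_0+1-\big[(k_0+1)(b+1)-T-1\big]\le G.
$$

Indeed, the bracket is a nonnegative integer, and it vanishes only when $G=2k_0+1$.

Let $R=\lambda_{k_0+1}$, $\lambda_i'=\min(\lambda_i,R)$ and $U=\delta\Omega_{\lambda'}$. The ratios $\lambda'_k/\lambda'_{k+1}$ equal one for $k\le k_0$, and their product over all $k$ is $R$. Lemma 3 therefore gives $|U|\le(\log n)^C\delta^dR^G$.

Shorten the semi-axes of a retained ellipsoid to $\min(\rho_i,\delta R)$. The result lies in $U$, and only the first $k_0$ semi-axes can change. Since $\rho_i\le\sqrt d$ and $\delta R\le C$, we may take $\mu=c(\delta R)^{k_0}$. By (5),

$$
v(x)\ge(\log n)^{-C}\delta^{G-d}(\delta R)^{2k_0-G}\ge(\log n)^{-C}\delta^{G-d}.
$$

Since $F=\max(r,d-G)$, this and Step 3 give $v(x)\ge(\log n)^{-C}\delta^{-F}$.

*Step 5: choice of $\delta$.* Take

$$
\delta=\max\big\{n^{-1/(2\beta+F)},\ (nM^{1-1/b})^{-1/(2\beta+rd/b)}\big\}.
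$$

By Step 3 or Step 4, $v(x)/n\ge(\log n)^{-C}\delta^{2\beta}$ on a tenth of $Q$. This proves (a).

**(b)** Use the scheme of Lemma 4 and draw $M$ independent randomized grids. For small $\ell$ and $\delta$, every cell that meets $Q$ lies inside the cube and has volume $\ell^k\delta^{d-k}$. The bias is at most $C\delta^\beta$ for every $m\in\mathcal M(A)$.

For $x\in Q$, expand $K(x,y)^2$ over pairs of trees. Lemma 6 with $\gamma=1$ bounds the terms from distinct trees, and the diagonal terms total $1/(M\ell^k\delta^{d-k})$. Hence

$$
\mathbb Ev(x)\le C\delta^{-(d-k-h)}\log^d(1/\delta)+C\delta^{-(d-k)}/M.
$$

Some realization has $\int_Qv$ no larger than its expectation. Now take

$$
\delta=\max\{n^{-1/(2\beta+d-k-h)},\ (nM)^{-1/(2\beta+d-k)}\}.
$$

**(c)** The pair $(\lceil G/2\rceil,\lfloor G/2\rfloor)$ satisfies $kb+h\le T$. If $G=2k_0$, this reads $k_0(b+1)\le T$. If $G=2k_0+1$, it holds with equality because $(k_0+1)(b+1)=T+1$. Since $d-F=\min(G,d-r)$, the pair $(\lceil(d-F)/2\rceil,\lfloor(d-F)/2\rfloor)$ is admissible. Apply (b) with large $M$, together with (a). ∎

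### A.4 Proof of Theorem 4

*Step 1: the pilot.* The sup-norm entropy of the Hölder ball on a bounded subset of $\mathbb R^r$ is $O(\eta^{-r/\beta})$ at radius $\eta$. Matrices with no vanishing $r\times r$ minor are dense. The net therefore has log-cardinality at most $Cn^{r/(2\beta+r)}+C\log n$. By (S2),

$$
\mathbb E\|\widetilde m-m\|_2^2\le Cn^{-2\beta/(2\beta+r)}\le C\delta^{2\beta}.
$$

From now on, condition on the pilot.

*Step 2: the kernel.* Put

$$
\mathcal X=\{x:|\psi(x_j)|\le\log n\text{ for all }j\in\widetilde{\mathcal J}\},\qquad w(x)=\prod_{j\in\widetilde{\mathcal J}}x_j(1-x_j).
$$

Since $\psi'(u)=1/\{u(1-u)\}$, Condition 2 gives

$$
\mathbb P(X\notin\mathcal X)\le C/n,\qquad\mathbb E\{\mathbf 1_{\mathcal X}(X)/w(X)\}\le C(\log n)^d.
$$

Every box $R$ that meets $\mathcal X$ is subdivided, and $w\asymp|R|$ on $R$. Fix $x\in\mathcal X$. With probability at least $2^{-d}$, every $\psi(x_j)$ is at distance at least $1/4$ from the cuts. The rescaled point is then at distance at least $c$ from the faces of its box, so for small $\ell$ its grid cell lies inside the box.

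Let $k(x,y)=\mathbb P(y\in t(x))$ for one random tree. Let $\pi(x)=\mathbb Ek(x,X)$, $q=1+1/\gamma$ and $N=\#I$. By Lemma 5, $N$ is the same in all boxes, and $h=N-r$. The preceding paragraph, Lemma 6, and Jensen's inequality over $\omega$ give

$$
\pi(x)\asymp w(x)\delta^N,\qquad\mathbb Ek(x,X)^q\le Cw(x)\delta^{N+(N-r)/\gamma}(\log n)^d.
$$

The constants are uniform by Lemma 5. In particular, $\pi(x)\ge cn^{-2d}$.

*Step 3: stochastic error.* Put $\overline m(x)=\mathbb E\{k(x,X)Y\}/\pi(x)$, and let $k_M(x,y)$ be the fraction of the $M$ trees with $y\in t_l(x)$. Let $S_0$ and $S_1$ be the averages, over the second half of the sample, of $k_M(x,X_i)$ and $k_M(x,X_i)(Y_i-\overline m(x))$.

The difference $\widehat m(x)-\overline m(x)$ is bounded, and it equals $S_1/S_0$ when $S_0>0$. Separating the case $S_0<\pi(x)/2$ gives

$$
|\widehat m(x)-\overline m(x)|\le C\min\Big\{1,\frac{|S_1|+|S_0-\pi(x)|}{\pi(x)}\Big\}.
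$$

Replacing $k_M$ by $k$ changes $S_0$ and $S_1$ by terms of mean square at most $C/M$. After this replacement, $S_1$ and $S_0-\pi(x)$ are centered i.i.d. averages. Using $\min(1,u)^2\le u^q$ and (S5),

$$
\mathbb E(\widehat m(x)-\overline m(x))^2\le\frac{C\,\mathbb Ek(x,X)^q}{n^{1/\gamma}\pi(x)^q}+\frac C{M\pi(x)^2}\le\frac{C(\log n)^d}{\{n\delta^rw(x)\}^{1/\gamma}}+\frac Cn.
$$

Here $(n\delta^r)^{-1/\gamma}=\delta^{2\beta}$ and $w^{-1/\gamma}\le1/w$. Integration over $\mathcal X$ gives $C\delta^{2\beta}(\log n)^{2d}$.

*Step 4: bias.* The pilot varies by at most $C\delta^\beta$ on each grid cell. With $\Delta=\widetilde m-m$, Jensen's inequality gives

$$
(\overline m(x)-m(x))^2\le C\delta^{2\beta}+3\Delta(x)^2+3\,\mathbb E\{k(x,X)\Delta(X)^2\}/\pi(x).
$$

Fix any $y$ and any tree. If $t(y)$ meets $\mathcal X$, it lies in a subdivided box $R$ and has probability at most $C|R|\delta^N$. Moreover, $\pi\ge c|R|\delta^N$ on $t(y)\cap\mathcal X$. Since $k$ is symmetric, it follows that

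$$
\mathbb E\{\mathbf 1_{\mathcal X}(X)k(X,y)/\pi(X)\}\le C.
$$

By Fubini's theorem, the integrated squared bias on $\mathcal X$ is at most $C\delta^{2\beta}+C\|\Delta\|_2^2$. Step 1 bounds its expectation, and the complement of $\mathcal X$ contributes at most $C/n$. ∎

## B Proof of Proposition 1

Suppose that $\nabla m(x_0)$ is not $s_0$-sparse. Choose an orthonormal basis with $o_1$ in its direction. Consider the cell

$$
\Big\{x_0+\tau\Big(\eta\xi_1o_1+\sum_{i\ge2}\xi_io_i\Big):\xi\in[-1,1]^p\Big\}.
$$

For fixed $\eta$, the function $(m-m(x_0))/(\tau\eta|\nabla m(x_0)|)$ converges uniformly to $\xi_1$ as $\tau\to0$. The variance of $\xi_1$ is $1/3$.

By compactness, every unit $s_0$-sparse vector $w$ has $|w^\top o_i|\ge c$ for some $i\ge2$. Here constants may depend on $p$ and $o_1$. A halfspace $H$ with normal $w$ thus differs from an event independent of $\xi_1$ on a set of conditional probability at most $C\eta$. Therefore

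$$
|\mathrm{Cov}(\xi_1,\mathbf 1_H)|\le\min\{C\eta,\mathbb P(H),1-\mathbb P(H)\}.
$$

The variance reduction $\mathrm{Cov}(\xi_1,\mathbf 1_H)^2/\{\mathbb P(H)(1-\mathbb P(H))\}$ is then at most $2C\eta$. The square root of a variance reduction is 1-Lipschitz in the sup norm of the function, uniformly in $H$. Taking first $\eta$ and then $\tau$ small contradicts SID. ∎

## C Auxiliary Lemmas

### C.1 The shape of a sparse cell

**Lemma 1.** *Let $t\subset[0,1]^d$ be an $s$-sparse cell of positive volume. For an interior point $x$, let $S_x$ be the closure of $(t-x)\cap(x-t)$.*

*(a) Some $W$ with $s$-sparse rows satisfies $d^{-1}W^{-1}[-1,1]^d\subset S_x\subset W^{-1}[-1,1]^d$.*

*(b) For every invertible $W$ with $s$-sparse rows, $W^{-1}\mathbb B$ is equivalent to a sparse ellipsoid.*

*(c) For $0<\eta<1$, the points with $|S_x|\ge(\eta/d)^d|t|$ fill at least a fraction $(1-\eta)^d$ of $t$.*

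*(d) If $t$ is $\delta$-thin, then $|t|\le C\delta^\kappa$.*

*Proof.* (a) We can write $S_x=\{z:|w_j^\top z|\le1\text{ for all }j\}$ with finitely many $s$-sparse $w_j$. Take as rows of $W$ those $d$ of them with the largest absolute determinant. By Cramer's rule, every $w_j$ is a combination of these rows with coefficients in $[-1,1]$.

(b) Apply Gram–Schmidt to the rows, always choosing next the row farthest from the span of the previous ones. After this reordering, $W=\Gamma\,\mathrm{diag}(h_1,\dots,h_d)\,O$. Here $O$ is orthogonal, $h_1\ge\dots\ge h_d>0$, and $\Gamma$ is unit lower triangular with entries in $[-1,1]$. Both $\Gamma$ and $\Gamma^{-1}$ are bounded in terms of $d$. So $W^{-1}\mathbb B$ is equivalent to the ellipsoid with semi-axes $1/h_i$ along the rows of $O$. Its $k$ longest axes span the orthogonal complement of the first $d-k$ rows of $W$.

(c) John's theorem gives a point $o$ and a centered ellipsoid $E$ with $o+E\subset\bar t\subset o+dE$. If $x\in o+(1-\eta)(t-o)$, then $x+\eta E\subset\bar t$, so $\eta E\subset S_x$.

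(d) Take $x$ from (c) with $\eta=1/2$, and $W$ from (a). On $S_x$ we have $|z|\le\sqrt d$ and $|Az|\le\delta$. Hence $d^{3/2}W$ is feasible in (2), and $|t|\le C|S_x|\le C\nu(\delta)$. ∎

### C.2 A function that only thin cells detect

**Lemma 2.** *For every small $\delta$ there is $m_\delta\in\mathcal M(A)$ with $|m_\delta|\le a:=c\delta^\beta$ and the following properties. On every convex $t\subset[0,1]^d$ that is not $\delta$-thin, including the cube and $Q$,*

$$
\Big|\int_tm_\delta\Big|\le\epsilon a|t|,\qquad\int_tm_\delta^2\ge a^2|t|/3.
$$

*On every $s$-sparse cell $t\subset[0,1]^p$,*

$$
\Big|\int_tm_\delta\Big|\le a(\epsilon|t|+C\delta^\kappa).\tag{6}
$$

*Proof.* For a large constant $\Lambda$, put $g_\Lambda(u)=\cos\{\Lambda\,\mathrm{dist}(u,\mathbb Z^r)^2\}$. This function is $\Lambda\sqrt r$-Lipschitz. So $m_\delta(x)=a\,g_\Lambda(Ax/\delta)$, a function of the first $d$ features, lies in $\mathcal M(A)$ for $a=\delta^\beta/(2\Lambda\sqrt r)$.

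A segment of length $\lambda$ in $\mathbb R^r$ splits into at most $C(1+\lambda)$ pieces on which the phase has second derivative $2\Lambda$. By (S4), the integral of $g_\Lambda$ along it has modulus at most $C(1+\lambda)\Lambda^{-1/2}$.

If $t$ is not $\delta$-thin, it has a chord of some direction $e$ and length $l$ with $l|Ae|>\delta$. Along any parallel chord of length $\lambda$, the integral of $g_\Lambda(Ax/\delta)$ therefore has modulus at most $C(l+\lambda)\Lambda^{-1/2}$. By convexity, the projection of $t$ along $e$ has $(d-1)$-dimensional volume at most $d|t|/l$. Integrating over this projection gives $|\int_tm_\delta|\le Ca\Lambda^{-1/2}|t|$. This proves the first bound for large $\Lambda$. The second follows from $g_\Lambda^2=(1+g_{2\Lambda})/2$.

For (6), fix the last $p-d$ coordinates. The section of $t$ is an $s$-sparse cell in $[0,1]^d$. Either the first bound applies to it, or its volume is at most $C\delta^\kappa$ by Lemma 1(d). Integrate over the sections. ∎

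### C.3 The union of all thin sparse ellipsoids

A *type* is a sequence $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}=1$ of powers of two. Put $\Lambda_k=\lambda_k/\lambda_{k+1}$, so that $\prod_k\Lambda_k=\lambda_1$ and $\prod_k\Lambda_k^k=\prod_i\lambda_i$. A sparse ellipsoid with semi-axes $\lambda_i$ is *compatible* with $A$ if $\lambda_i|Ao_i|\le2+\|A\|$ for all $i$.

**Lemma 3.** *For almost every $A$ there is $C$ with the following property. For every type, all compatible sparse ellipsoids of that type lie in a set $\Omega_\lambda$ with*

$$
|\Omega_\lambda|\le C\log^{d+1}(2\lambda_1)\prod_{k=1}^d\Lambda_k^{T-k(b-1)}.
$$

*Proof.* We first show that the sparse ellipsoids of type $\lambda$ can be represented, up to equivalence, by at most $C\prod_k\Lambda_k^{(d-k)(s-1)}$ of them.

Given such an ellipsoid $\mathcal E$, let $\mathcal E_k$ have the same axes and the semi-axes $\min(\lambda_i,\lambda_k)$. Then $\mathcal E_{d+1}=\mathbb B$, $\mathcal E_1=\mathcal E$, and

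$$
\mathcal E_k\subset\mathcal E_{k+1}+\Lambda_k(L_k\cap\mathcal E_{k+1})\subset2\mathcal E_k.
$$

Suppose that $\mathcal E_{k+1}$ is equivalent to $H\mathbb B$. Then $H^{-1}\mathcal E_k$ is equivalent to $\mathbb B+\Lambda_kP\mathbb B$, where $P$ is the orthogonal projector onto $H^{-1}L_k$. Replacing $P$ by a projector $P'$ with $\|P-P'\|\le1/\Lambda_k$ changes this set by at most a factor of two. So $\mathcal E_k$ is equivalent to $H(\mathrm{Id}+\Lambda_kP')\mathbb B$. By (4), $C\Lambda_k^{(d-k)(s-1)}$ choices of $P'$ suffice for each $H$. Induction from $k=d$ down to $k=1$ gives the count. For each final $H$ that occurs, choose one sparse ellipsoid as its representative.

Now draw $A$ uniformly from a ball of arbitrary radius. If $\mathcal E$ is compatible, its representative $\mathcal E'$ satisfies $\mathcal E\subset C\mathcal E'$ and $\sup_{z\in\mathcal E'}|Az|\le C$. Let $\Omega_\lambda$ be the union of the sets $C\mathcal E'$ over all representatives with the latter property.

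A fixed representative has this property with probability at most $C\prod_i\lambda_i^{-r}$, and its volume is at most $C\prod_i\lambda_i$. Therefore

$$
\mathbb E|\Omega_\lambda|\le C\prod_k\Lambda_k^{(d-k)(s-1)-rk+k}=C\prod_k\Lambda_k^{T-k(b-1)}.
$$

At most $(j+1)^{d-1}$ types have $\lambda_1=2^j$. Hence

$$
\sum_\lambda\frac{|\Omega_\lambda|}{\log^{d+1}(2\lambda_1)\prod_k\Lambda_k^{T-k(b-1)}}
$$

has finite expectation and is finite almost surely. ∎

### C.4 Existence of schemes

**Lemma 4.** *Let $(k,h)$ be admissible. Almost every $A$ has a scheme with $\#J=k$ in which $h$ lists have one element and the others are empty.*

*Proof.* Put $N=d-k$ and identify $I$ with $\mathbb Z/N$. Admissibility gives $N\ge r+h$ and $kr+h\le N(s-1)$. Label the free coordinates $j=1,\dots,k$.

For $j\le h$, let $B_j\subset I$ be the arc of $r+1$ consecutive points that starts at $\lfloor jN/h\rfloor$. Each pivot lies in either $\lfloor(r+1)h/N\rfloor$ or $\lceil(r+1)h/N\rceil$ of these arcs. For each $j>h$ in turn, let $B_j$ consist of $r$ pivots that have been used least so far. The usage counts always differ by at most one, and their final total is $kr+h$. So no pivot is used more than $s-1$ times.

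Suppose that no $r\times r$ minor of $A$ vanishes. Then we can choose $u_j$ supported on $\{j\}\cup B_j$. For $j\le h$, let $V_j=\{v_j\}$, where $v_j\in\ker A$ is the vector of signed $r\times r$ minors of the columns in $B_j$. The entries of $v_j$ are polynomials in $A$. It therefore suffices to find one $A$ for which the $v_j$ are independent.

The arcs have distinct starting points, so any $e\ge1$ of them cover at least $\min(N,e+r)=e+r$ points. Thus, for fixed $j$, any $e$ other arcs cover at least $e$ points outside $B_j$. Choose generic vectors $y_1,\dots,y_h$ supported on the arcs. By Hall's theorem, the $y_i$ with $i\ne j$ remain independent after restriction to $I\setminus B_j$. Consequently the $y_i$ are independent, and the only vectors of their span $\mathcal Y$ supported on $B_j$ are the multiples of $y_j$.

It follows that the restriction of $\mathcal Y^\perp\subset\mathbb R^I$ to $B_j$ has dimension $r$. Let the rows of $A$, restricted to $I$, be generic vectors of $\mathcal Y^\perp$. Then the columns in each $B_j$ have rank $r$, and $v_j$ is a nonzero multiple of $y_j$. ∎

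**Lemma 5.** *Let $s\ge3$, and let $A$ have no vanishing $r\times r$ minor. Then $A$ has a scheme with $\#V_j\le\lceil r/(s-2)\rceil$ and $h=\#I-r$, where $\#I$ depends only on $(d,r,s)$. All its vectors have entries in $[-1,1]$. The matrix of listed vectors has smallest singular value at least a positive constant depending only on $d$.*

*Proof.* Divide the columns into layers $I_1,J_1,I_2,J_2,\dots$. Among the remaining columns, $I_l$ consists of $r$ with the largest absolute determinant, and $J_l$ consists of any $s-2$ further ones. The last layer may be incomplete. Put $I=\bigcup_lI_l$ and $J=\bigcup_lJ_l$.

For $i\in J_l\cup I_{l+1}$, Cramer's rule gives a vector

$$
y_i=e_i-\sum_{i'\in I_l}c_{ii'}e_{i'}\in\ker A,\qquad|c_{ii'}|\le1.
$$

Set $u_j=y_j$ for $j\in J$. Distribute the vectors $y_i$, $i\in I_{l+1}$, as evenly as possible among the lists $V_j$, $j\in J_l$.

A pivot in $I_l$ is used by at most the $s-2$ members of $J_l$ and by one member of $J_{l-1}$. Restricted to $I\setminus I_1$, the listed vectors form a unit triangular matrix with entries in $[-1,1]$. Its inverse is bounded in terms of $d$. ∎

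### C.5 Overlap of randomized grid cells

**Lemma 6.** *Suppose that all lists of a scheme have length at most $\gamma$, where $\gamma\ge1$. Let $t(x)$ be the cell of its randomized grid in $\mathbb R^d$, with $\ell\le1$ and $\delta\le1/3$. Then*

$$
\int\mathbb P(y\in t(x))^{1+1/\gamma}\,dy\le C\delta^{\#I+h/\gamma}\log^d(1/\delta).
$$

*The constant depends only on $d$ and on the smallest singular value of the matrix of listed vectors.*

*Proof.* Put $z=y-x$. The probability is at most

$$
\phi(z)=\mathbb P(\|\Phi z\|_\infty\le\delta,\ \|z_J\|_\infty\le1).
$$

If two parameter values $\theta$ and $\theta'$ both satisfy this event, then

$$
\Big|\sum_{j\in J}\sum_{v\in V_j}z_j(\theta_v-\theta_v')v\Big|\le C\delta.
$$

By linear independence, $|\theta_v-\theta_v'|\le C\delta/|z_j|$ for each $v\in V_j$. Hence

$$
\phi(z)\le C\prod_{j\in J}\min(1,\delta/|z_j|)^{\#V_j}.
$$

Write $\phi^{1+1/\gamma}=\phi\cdot\phi^{1/\gamma}$ and apply this bound to the second factor. For fixed $z_J$, Fubini's theorem shows that the integral of the first factor over $z_I$ is at most $(2\delta)^{\#I}$. Thus

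$$
\int\phi^{1+1/\gamma}\le C\delta^{\#I}\prod_{j\in J}\int_{-1}^1\min(1,\delta/|u|)^{\#V_j/\gamma}\,du.
$$

Since $\#V_j/\gamma\le1$, the $j$th integral is at most $C\delta^{\#V_j/\gamma}\log(1/\delta)$. Multiplying these bounds proves the lemma. ∎
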